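# A CLASSIFICATION OF HOMOGENEOUS COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completely positive cone $\mathcal K_{\mathcal C}$ of a closed, possibly nonconvex, cone $\mathcal C\neq\{0\}$ in $\mathbb R^n$ is generated by the matrices $uu^T$ with $u\in\mathcal C$. Gowda and Sznajder gave sufficient conditions for its non-homogeneity and left a characterization open. We prove that $\mathcal K_{\mathcal C}$ is homogeneous in its span if and only if $\mathcal C\cup-\mathcal C$ is a union of subspaces indexed by a rooted forest and satisfying an explicit independence condition. A recursion involving Schur $Q$-functions determines which forests occur for each $n$. When $\mathcal C$ has nonempty interior, we also show that $\mathcal K_{\mathcal C}$ is isomorphic to its dual only if it is the positive semidefinite cone.

**Key words.** Completely positive cone, Copositive cone, Homogeneous cone, Rooted forest, Lagrangian Grassmannian.

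**AMS subject classifications.** 15B48, 52A20, 14N15, 90C25.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its positive semidefinite cone. A closed cone $\mathcal C\neq\{0\}$ in $\mathbb R^n$, convex or not, has a *completely positive cone*

$$\mathcal K_{\mathcal C}:=\Big\{\sum_{i=1}^k u_iu_i^T:\ k\ge1,\ u_i\in\mathcal C\Big\}$$

and a *copositive cone*

$$\mathcal E_{\mathcal C}:=\{X\in\mathcal S^n:\ u^TXu\ge0\ \text{ for all }u\in\mathcal C\}.$$

Since the work of Burer [4], such cones have been used to rewrite nonconvex quadratic problems as conic linear programs. One would therefore like to know when they are homogeneous, as the cones of linear and semidefinite programming are.

Gowda and Sznajder [8, Theorem 6.1] proved that, for $n>1$, $\mathcal K_{\mathcal C}$ is not homogeneous if four conditions hold together: $\mathcal C$ is pointed, $\mathcal C$ has interior, its dual has interior, and $\mathcal C\setminus\{0\}$ is connected. They pointed out that this is not a characterization. Their proof uses the description of the automorphisms of $\mathcal K_{\mathcal C}$ in [9], which Raickwade and Sivakumar [19] recently extended to closed generating convex cones in ordered normed spaces.

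Homogeneous examples come from sparse matrices. The positive semidefinite matrices with a given sparsity pattern form a homogeneous cone in their span exactly when the pattern is the comparability graph of a rooted forest. This goes back to Letac and Massam [14] and Ishi [11]; see also [6], [7], [21]. Those results start from a sparsity pattern. Similarly, the work of Hildebrand [10] and of Blekherman, Sinn and Velasco [2] on cones generated by rank-one matrices concerns linear sections of $\mathcal S^n_+$. A general $\mathcal K_{\mathcal C}$ is not such a section.

We settle the homogeneity question for all $\mathcal C$. A *forest* $F$ is a partial order $\preceq$ on $\{1,\dots,r\}$ in which each set $P(i):=\{j:i\preceq j\}$ is a chain. Our results are as follows.

- $\mathcal K_{\mathcal C}$ is homogeneous in its span if and only if there are a forest $F$ and vectors $a_1,\dots,a_r\in\mathbb R^n$ such that
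$$\mathcal C\cup-\mathcal C=\bigcup_{i=1}^r\operatorname{span}\{a_j:j\in P(i)\}$$
and the matrices $a_ia_j^T+a_ja_i^T$, $i\preceq j$, are linearly independent. The forest is a complete isomorphism invariant of the cone (Theorem 5.1).
- A recursively defined set $\Lambda(F)$ of strict partitions determines the values of $n$ for which $F$ occurs. In particular, $F$ gives a full-dimensional cone in $\mathcal S^n$ if and only if $(n,n-1,\dots,1)\in\Lambda(F)$ (Theorem 6.1).
- If $\mathcal C$ has interior *or* $\mathcal C\setminus\{0\}$ is connected, then $\mathcal K_{\mathcal C}$ is a full-dimensional homogeneous cone only when it equals $\mathcal S^n_+$ (Corollary 5.2).
- If $\mathcal C$ has interior, then $\mathcal K_{\mathcal C}$ is isomorphic to its dual only when it equals $\mathcal S^n_+$ (Theorem 4.1). For such $\mathcal C$, this extends [8, Theorem 5.1] from the trace inner product to all inner products.

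Section 2 contains background, and Section 3 treats the cones of forests. Sections 4 and 5 concern self-duality and homogeneity. Section 6 determines the homogeneous cones of each order, and Section 7 gives the consequences for $\mathcal E_{\mathcal C}$.

## 2. Preliminaries

Throughout, $\mathcal C$ and $\mathcal D$ denote nonzero closed cones, not necessarily convex, and $e_1,e_2,\dots$ are the standard unit vectors. Duals in $\mathcal S^n$ refer to the trace inner product unless stated otherwise.

Two cones are *isomorphic*, written $K\cong K'$, if a linear bijection between their spans carries one onto the other. Such a map preserves extreme vectors. A closed cone $K$ is

- (a) *pointed* if $K\cap-K=\{0\}$;
- (b) *proper* if it is convex and pointed and has nonempty interior;
- (c) *reducible* if it is the sum of two nonzero closed cones whose spans meet only in $0$, and *irreducible* otherwise;
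- (d) *homogeneous* if it is proper and its linear automorphisms act transitively on its interior;
- (e) *relatively homogeneous* if it is homogeneous as a cone in $\operatorname{span}(K)$.

We use the following facts from [8, Lemma 2.5, Propositions 3.1 and 3.6, Theorem 4.1].

**Proposition 2.1.**

- *(i) $\mathcal K_{\mathcal C}$ is a closed pointed convex cone with dual $\mathcal E_{\mathcal C}$. Its extreme vectors are the matrices $uu^T$ with $0\ne u\in\mathcal C$.*
- *(ii) $\mathcal K_{\mathcal C}=\mathcal K_{\mathcal D}$ if and only if $\mathcal C\cup-\mathcal C=\mathcal D\cup-\mathcal D$.*
- *(iii) If $X\in\mathcal E_{\mathcal C}$, $u\in\operatorname{int}(\mathcal C)$ and $u^TXu=0$, then $X\in\mathcal S^n_+$ and $Xu=0$.*
- *(iv) If $\operatorname{int}(\mathcal C)\neq\emptyset$ or $\mathcal C\setminus\{0\}$ is connected, then $\mathcal K_{\mathcal C}$ is irreducible.*

We also need Ishi's matrix form of Vinberg's theory [22]. Take positive integers $n_1,\dots,n_r$ with sum $m$. Put $\mathcal V_{ii}=\mathbb RI_{n_i}$, and for $i<j$ let $\mathcal V_{ij}\subseteq\mathbb R^{n_i\times n_j}$ be subspaces satisfying

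- (V1) $BB'\in\mathcal V_{ik}$ whenever $B\in\mathcal V_{ij}$, $B'\in\mathcal V_{jk}$ and $i<j<k$;
- (V2) $B^TB'\in\mathcal V_{jk}$ whenever $B\in\mathcal V_{ij}$, $B'\in\mathcal V_{ik}$ and $i<j<k$;
- (V3) $B^TB\in\mathbb RI_{n_j}$ whenever $B\in\mathcal V_{ij}$.

Let $\mathcal V\subseteq\mathcal S^m$ consist of the symmetric block matrices whose $(i,j)$ block lies in $\mathcal V_{ij}$ for all $i\le j$.

**Theorem 2.2** (Ishi [12]; see also [6, Section 2]). *The cone $\mathcal V\cap\mathcal S^m_+$ is homogeneous in $\mathcal V$. Its interior consists of the matrices $T^TT$, where $T$ is block upper triangular with positive diagonal and $T_{ij}\in\mathcal V_{ij}$ for $i\le j$. Every nonzero homogeneous cone is isomorphic to a cone of this form.*

### 2.1. A basic lemma

The next lemma is a version of Lim's theorem on rank-one preservers [15]; compare [19, Theorem 3.1]. We include a short proof.

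**Lemma 2.3.** *Let $W$ be a finite-dimensional real vector space, and let $p:W\to\mathcal S^n_+$ have quadratic forms as its entries. Suppose that $\operatorname{rank}p(w)\le1$ on a nonempty open set. If $\dim W=1$ or $\dim\operatorname{span}p(W)>1$, then $p(w)=(Aw)(Aw)^T$ for some linear map $A:W\to\mathbb R^n$.*

*Proof.* The case $\dim W=1$ is immediate. In the other case some diagonal entry, say $p_{11}$, is a nonzero polynomial. Write the first column of $p$ as $hg$, where $h$ is a polynomial and the entries $g_1,\dots,g_n$ of $g$ have greatest common divisor $1$. The nonzero $g_i$ are homogeneous of a common degree $d$.

The $2\times2$ minors of $p$ vanish identically, so $g_1p_{ij}=hg_ig_j$. The products $g_ig_j$ have greatest common divisor $1$, and hence $g_1$ divides $h$. Thus $p=fgg^T$ for a polynomial $f$ of degree $2-2d$. If $d=0$, then $p(W)$ spans a line, which is excluded. So $d=1$ and $f$ is a positive constant. Take $A=\sqrt f\,g$. ∎

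## 3. Some elementary properties of forest cones

Let $F$ be a forest on $\{1,\dots,r\}$, $r\geq 1$. Its maximal elements are *roots* and its minimal elements are *leaves*. It is a *tree* if it has one root. The *parent* of a nonroot $i$ is the least element of $P(i)\setminus\{i\}$. Define

$$W_i:=\operatorname{span}\{e_j:j\in P(i)\},\qquad \mathcal C_F:=\bigcup_{i=1}^rW_i,\qquad \mathcal K_F:=\mathcal K_{\mathcal C_F}.$$

The span of $\mathcal K_F$ is

$$\mathcal S_F:=\{X\in\mathcal S^r:\ x_{ij}=0\text{ whenever $i$ and $j$ are incomparable}\}.$$

We call $A=[a_1\ \cdots\ a_r]\in\mathbb R^{n\times r}$ *$F$-admissible* if $X\mapsto AXA^T$ is injective on $\mathcal S_F$. Equivalently, the matrices $a_ia_j^T+a_ja_i^T$, $i\preceq j$, are linearly independent. Part (i) below is known [11], [14], [21].

**Proposition 3.1.**

- *(i) $\mathcal K_F=\mathcal S_F\cap\mathcal S^r_+$, and this cone is relatively homogeneous.*
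- *(ii) If $F$ is not a tree, then $\mathcal K_F$ is reducible.*
- *(iii) If $F$ is a tree, then $A$ is $F$-admissible if and only if its columns are linearly independent.*

*Proof.* (i) Relabel so that $i\prec j$ implies $i<j$. Take all $n_i=1$, and for $i<j$ put $\mathcal V_{ij}=\mathbb R$ if $i\prec j$ and $\mathcal V_{ij}=\{0\}$ otherwise. Transitivity gives (V1), the chain condition gives (V2), and (V3) is trivial. So Theorem 2.2 applies with $\mathcal V=\mathcal S_F$. The $i$th row of each $T$ in that theorem is supported on $P(i)$, so $T^TT\in\mathcal K_F$. Taking closures gives $\mathcal S_F\cap\mathcal S^r_+\subseteq\mathcal K_F$. The reverse inclusion is clear.

(ii) $\mathcal K_F$ is the direct sum of the cones of the trees of $F$.

(iii) Independent columns clearly suffice. Conversely, let $\rho$ be the root and suppose $Ac=0$ with $c\ne0$. Then $X=ce_\rho^T+e_\rho c^T$ is a nonzero element of $\mathcal S_F$ with $AXA^T=0$. ∎

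**Proposition 3.2.** *$\mathcal K_{\mathcal C}\cong\mathcal K_F$ if and only if $\mathcal C\cup-\mathcal C=A\mathcal C_F$ for some $F$-admissible $A$. Moreover, $\mathcal K_F\cong\mathcal K_{F'}$ if and only if the forests $F$ and $F'$ are isomorphic.*

*Proof.* For any $A$, the set $A\mathcal C_F$ is a finite union of subspaces, and its completely positive cone is $A\mathcal K_FA^T$. With Proposition 2.1(ii), this proves the "if" part of the first assertion.

Conversely, let $\Theta$ be an isomorphism of $\mathcal K_F$ onto $\mathcal K_{\mathcal C}$. By Proposition 2.1(i), $\Theta(xx^T)$ is positive semidefinite of rank one for $0\neq x\in W_i$. Since $\Theta$ is injective, Lemma 2.3 gives linear maps $A_i:W_i\to\mathbb R^n$ with

$$\Theta(xx^T)=(A_ix)(A_ix)^T\qquad(x\in W_i).$$

If $j$ is the parent of $i$, then $W_j\subseteq W_i$ and $A_ix=\pm A_jx$ for each $x\in W_j$. A vector space is not the union of two proper subspaces, so one sign works for all $x\in W_j$. Changing signs from the roots downward, we may assume that $A_i$ extends $A_j$ whenever $i\preceq j$.

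The matrix $A$ with columns $A_ie_i$ then agrees with $A_i$ on $W_i$ for every $i$. Hence $\Theta(X)=AXA^T$ on $\mathcal S_F$. So $A$ is admissible, and $\mathcal C\cup-\mathcal C=A\mathcal C_F$ by Proposition 2.1(ii).

Now suppose $\mathcal K_F\cong\mathcal K_{F'}$, where $F'$ has $r'$ elements. Then $A\mathcal C_F=\mathcal C_{F'}$ for some $A$, so $A$ is onto and $r\ge r'$. By symmetry $r=r'$, and $A$ is invertible. The maximal subspaces contained in $\mathcal C_F$ are the $W_i$ with $i$ a leaf. Thus $A$ induces a bijection of leaves that preserves the numbers $\dim(W_i\cap W_j)=|P(i)\cap P(j)|$, including those with $i=j$.

These numbers determine the forest. Indeed, counting from the top, the $d$th elements of $P(i)$ and $P(j)$ coincide exactly when $d\le|P(i)\cap P(j)|$. The converse is clear. ∎

## 4. Self-duality

A cone can fail to be self-dual for one inner product and be self-dual for another. This does not happen to $\mathcal K_{\mathcal C}\neq\mathcal S^n_+$ when $\mathcal C$ has interior.

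**Theorem 4.1.** *If $\mathcal C\subseteq\mathbb R^n$ has nonempty interior, then the following are equivalent:*

- *(a) $\mathcal C\cup-\mathcal C=\mathbb R^n$, that is, $\mathcal K_{\mathcal C}=\mathcal S^n_+$.*
- *(b) $\mathcal K_{\mathcal C}$ is self-dual for some inner product on $\mathcal S^n$.*
- *(c) $\mathcal E_{\mathcal C}\cong\mathcal K_{\mathcal C}$.*
- *(d) $\mathcal E_{\mathcal C}\cong\mathcal K_{\mathcal D}$ for some closed cone $\mathcal D$ in some $\mathbb R^m$.*

*Proof.* Duals taken in different inner products are isomorphic, so (a) ⇒ (b) ⇒ (c) ⇒ (d). Assume (d), and let $\Phi$ be an isomorphism of $\mathcal E_{\mathcal C}$ onto $\mathcal K_{\mathcal D}$. Since (a) is automatic for $n=1$, let $n>1$.

Choose linearly independent $u',u''$ in an open ball contained in $\mathcal C$. For $v$ in the nonempty open set $O=\{v:v^Tu'<0<v^Tu''\}$, the hyperplane $v^\perp$ meets $\operatorname{int}(\mathcal C)$ in a set that spans $v^\perp$. Suppose $vv^T=Y+Z$ with $Y,Z\in\mathcal E_{\mathcal C}$. Then $u^TYu=u^TZu=0$ on that set. By Proposition 2.1(iii), $Y$ and $Z$ are nonnegative multiples of $vv^T$.

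So $vv^T$ is extreme in $\mathcal E_{\mathcal C}$, and $\Phi(vv^T)$ has rank one, for every $v\in O$. Lemma 2.3, applied to $v\mapsto\Phi(vv^T)$, gives $\Phi(X)=AXA^T$ on $\mathcal S^n$. As $\Phi$ is injective, $A$ has a left inverse $B$. Each $X\in\mathcal E_{\mathcal C}$ therefore satisfies $X=B\Phi(X)B^T\in\mathcal S^n_+$. Hence $\mathcal E_{\mathcal C}=\mathcal S^n_+$, and duality gives (a). ∎

**Remark 4.2.** The assumption on the interior cannot be omitted. Three pairwise nonparallel rays in $\mathbb R^2$ give a cone $\mathcal K_{\mathcal C}\cong\mathbb R^3_+$, which satisfies (b) but not (a).

## 5. Homogeneity

The idea of the proof is that the extreme rays of a homogeneous cone come in families parametrized by quadratic maps. Lemma 2.3 restricts these maps enough to force a forest. No prior knowledge of the automorphisms of $\mathcal K_{\mathcal C}$ is needed.

**Theorem 5.1.** *For any closed cone $\mathcal C\ne\{0\}$ in $\mathbb R^n$, the following are equivalent:*

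- *(a) $\mathcal K_{\mathcal C}$ is relatively homogeneous.*
- *(b) $\mathcal K_{\mathcal C}\cong\mathcal K_F$ for some forest $F$.*
- *(c) $\mathcal C\cup-\mathcal C=A\mathcal C_F$ for some forest $F$ and some $F$-admissible matrix $A$.*

*In this case, the isomorphism classes of $F$ and $\mathcal K_{\mathcal C}$ determine each other, and $\mathcal K_{\mathcal C}$ is homogeneous in $\mathcal S^n$ if and only if $\sum_i|P(i)|=n(n+1)/2$.*

*Proof.* Since $\dim\mathcal S_F=\sum_i|P(i)|$, Propositions 3.1 and 3.2 give everything except (a) ⇒ (b). Assume (a). By Theorem 2.2, there is an isomorphism $\Phi$ of some cone $K=\mathcal V\cap\mathcal S^m_+$ onto $\mathcal K_{\mathcal C}$.

*Step 1: Families of extreme vectors.* Let $R_i$ be the space of block rows

$$w=[\,0\ \cdots\ 0\ \ tI_{n_i}\ \ w_{i+1}\ \cdots\ w_r\,],\qquad t\in\mathbb R,\quad w_j\in\mathcal V_{ij}.$$

By (V2) and (V3), $w^Tw\in K$.

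If $t\ne0$, then $w^Tw$ is extreme in $K$. To see this, let $Y$ and $w^Tw-Y$ belong to $K$. Both are positive semidefinite, so the range of $Y$ lies in that of $w^T$. Hence $Y=w^TMw$ for a symmetric $M$. The $(i,i)$ block of $Y$ is $t^2M$ and must be scalar, so $Y$ is a multiple of $w^Tw$.

It follows that $\Phi(w^Tw)$ has rank one when $t\neq0$. The $i$th block row of $w^Tw$ is $tw$, so the matrices $w^Tw$ span more than a line if $\dim R_i>1$. Lemma 2.3 gives a linear map $A_i:R_i\to\mathbb R^n$ with

$$\Phi(w^Tw)=(A_iw)(A_iw)^T\qquad(w\in R_i).\tag{5.1}$$

The map $A_i$ is injective, because $\Phi$ is injective and $w^Tw\ne0$ for $w\neq0$. Polarizing (5.1), we get

$$\Phi(v^Tw+w^Tv)=(A_iv)(A_iw)^T+(A_iw)(A_iv)^T\ne0\tag{5.2}$$

for all nonzero $v,w\in R_i$.

*Step 2: The forest.* For $i<j$ and $B\in\mathcal V_{ij}$, let $\widetilde B\in R_i$ have $j$th block $B$ and all other blocks zero.

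Take nonzero $B,B'\in\mathcal V_{ij}$. By (V3), we may scale them so that $B^TB=B'^TB'=I$. Then $\widetilde B^T\widetilde B=\widetilde B'^T\widetilde B'$. By (5.1), $A_i\widetilde B=\pm A_i\widetilde B'$, and so $B=\pm B'$. Therefore

$$\dim\mathcal V_{ij}\le1.\tag{5.3}$$

Write $i\prec j$ if $i<j$ and $\mathcal V_{ij}\ne\{0\}$. By (V3), nonzero elements of the spaces $\mathcal V_{ij}$ have full column rank, so their products are nonzero. By (V1), $\prec$ is transitive.

Next suppose $i\prec j$, $i\prec k$ and $j<k$. Take nonzero $B\in\mathcal V_{ij}$ and $B'\in\mathcal V_{ik}$. Applying (5.2) to $\widetilde B$ and $\widetilde B'$ shows that $B^TB'\ne0$, and (V2) gives $j\prec k$. Every $P(i)$ is thus a chain, so $\preceq$ defines a forest $F$.

*Step 3: Removing the block sizes.* For each nonroot $i$ with parent $j$, choose $B_{ij}\in\mathcal V_{ij}$ with $B_{ij}^TB_{ij}=I$. Put $B_{ii}=I$. For $i\prec k$, let $B_{ik}$ be the product of the chosen matrices along the chain of parents from $i$ to $k$. Then $B_{ik}^TB_{ik}=I$, and $B_{ik}$ spans $\mathcal V_{ik}$ by (V1) and (5.3). Moreover,

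$$B_{ij}^TB_{ik}=B_{ij}^TB_{ij}B_{jk}=B_{jk}\qquad(i\preceq j\preceq k).\tag{5.4}$$

Define a linear bijection $\Psi:\mathcal S_F\to\mathcal V$ by letting the $(j,k)$ block of $\Psi(X)$ be $x_{jk}B_{jk}$ for $j\preceq k$. For $x\in W_i$, let $w(x)\in R_i$ have blocks $x_jB_{ij}$, $j\in P(i)$. The map $x\mapsto w(x)$ is a bijection of $W_i$ onto $R_i$, and (5.4) gives

$$\Psi(xx^T)=w(x)^Tw(x).$$

Hence $\Psi(\mathcal K_F)\subseteq K$. Each matrix $T^TT$ in Theorem 2.2 is the sum of the matrices $w^Tw$ over the block rows $w$ of $T$. So the closed cone $\Psi(\mathcal K_F)$ contains the interior of $K$, and therefore equals $K$. This proves (b). ∎

**Corollary 5.2.**

- *(i) The only irreducible homogeneous completely positive cone in $\mathcal S^n$ is $\mathcal S^n_+$. In particular, if $\operatorname{int}(\mathcal C)\neq\emptyset$ or $\mathcal C\setminus\{0\}$ is connected, then $\mathcal K_{\mathcal C}$ is homogeneous if and only if $\mathcal C\cup-\mathcal C=\mathbb R^n$.*
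- *(ii) If $\mathcal C$ is pointed, then $\mathcal K_{\mathcal C}$ is relatively homogeneous if and only if $\mathcal C$ is a finite union of rays $\mathbb R_+u_i$ with the matrices $u_iu_i^T$ linearly independent.*

*Proof.* (i) Let $\mathcal K_{\mathcal C}$ be irreducible and homogeneous, and take $F$ and $A$ as in Theorem 5.1. By Proposition 3.1, $F$ is a tree and $A$ has independent columns, so $r\le n$. Since $\dim\mathcal S_F=n(n+1)/2$, we get $r=n$ and $\mathcal S_F=\mathcal S^n$. Thus $\mathcal K_{\mathcal C}=A\mathcal S^n_+A^T=\mathcal S^n_+$. The rest follows from Proposition 2.1 and the homogeneity of $\mathcal S^n_+$.

(ii) The condition is sufficient, since it makes $\mathcal K_{\mathcal C}$ isomorphic to an orthant. For necessity, take $F$ and $A$ as in Theorem 5.1. Admissibility makes $A$ injective on each $W_i$. If $\dim W_i\ge2$, then the connected set $AW_i\setminus\{0\}$ is the disjoint union of its intersections with $\mathcal C$ and $-\mathcal C$. Both are relatively closed and, by symmetry, nonempty, which is impossible. So every $W_i$ is a line, and $\mathcal C$ contains exactly one ray of each line $\mathbb Ra_i$. The independence condition is admissibility. ∎

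**Remark 5.3.** For $n>1$, the same connectedness argument shows that a pointed $\mathcal C$ has $\mathcal C\cup-\mathcal C\ne\mathbb R^n$. So part (i) contains [8, Theorem 6.1].

## 6. Homogeneous cones of a given order

It remains to decide which forests have an admissible matrix with $n$ rows. Proposition 3.1(iii) answers this for trees. For disjoint unions of chains, it is a question about quadrics through generic subspaces, studied by Carlini, Catalisano and Geramita [5]. In general, it is an independence question in the symmetric power matroid of [3].

A *strict partition* is a sequence $\lambda=(\lambda_1>\dots>\lambda_\ell)$ of positive integers, with sum $|\lambda|$. We allow the empty partition, for which $\lambda_1:=0$. The Schur $Q$-functions satisfy

$$Q_\lambda Q_\mu=\sum_\nu c^\nu_{\lambda\mu}Q_\nu,$$

where $|\nu|=|\lambda|+|\mu|$ and the integers $c_{\lambda\mu}^\nu\geq0$ are given by the shifted Littlewood–Richardson rule [20]. For sets $\Lambda,\Lambda'$ of strict partitions, put

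$$\Lambda*\Lambda':=\{\nu:\ c^\nu_{\lambda\mu}>0\text{ for some }\lambda\in\Lambda,\ \mu\in\Lambda'\}.$$

Define $\Lambda(F)$ by the following rules.

- (R1) For the empty forest, $\Lambda$ consists of the empty partition.
- (R2) For a disjoint union, $\Lambda(F\sqcup F')=\Lambda(F)*\Lambda(F')$.
- (R3) If $F$ is a tree with $r$ elements and $F'$ is obtained by deleting its root, then $\Lambda(F)=\{(r,\mu_1,\mu_2,\dots):\mu\in\Lambda(F')\}$.

The proof below also shows that these rules are consistent and produce only strict partitions.

**Theorem 6.1.** *Let $F$ be a nonempty forest and $n\ge1$.*

- *(i) There is a closed cone $\mathcal C\subseteq\mathbb R^n$ with $\mathcal K_{\mathcal C}\cong\mathcal K_F$ if and only if some $\lambda\in\Lambda(F)$ has $\lambda_1\le n$.*
- *(ii) There is such a cone with $\mathcal K_{\mathcal C}$ proper in $\mathcal S^n$ if and only if $(n,n-1,\dots,1)\in\Lambda(F)$.*

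*Consequently, up to isomorphism, the homogeneous completely positive cones in $\mathcal S^n$ correspond bijectively to the forests $F$ with $(n,n-1,\dots,1)\in\Lambda(F)$.*

### 6.1. The class of a space of symmetric matrices

Let $\mathcal M^n$ be the space of complex symmetric $n\times n$ matrices. Let $LG_n$ be the variety of Lagrangian subspaces of $\mathbb C^{2n}$, with symplectic basis $e_1,\dots,e_n,f_1,\dots,f_n$. It is smooth and projective of dimension $N=n(n+1)/2$, and the connected group $Sp_{2n}(\mathbb C)$ acts transitively on it. We use three standard facts; see Pragacz [17] for the first two and Kleiman [13] for the third.

**(S1)** Let $\lambda$ be strict with $\lambda_1\le n$, and let $G_1\subset\dots\subset G_\ell$ be isotropic subspaces with $\dim G_i=n+1-\lambda_i$. The Schubert variety $\{L:\dim(L\cap G_i)\ge i\text{ for all }i\}$ is irreducible of codimension $|\lambda|$. The classes $\sigma_\lambda$ of these varieties form a basis of $H^*(LG_n,\mathbb Z)$. Let $\lambda^\vee$ have as its parts the elements of $\{1,\dots,n\}$ that are not parts of $\lambda$. If $|\mu|=|\lambda|$, then $\sigma_\mu\sigma_{\lambda^\vee}$ is the class of a point for $\mu=\lambda$ and is zero otherwise.

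**(S2)** $\sigma_\lambda\sigma_\mu=\sum_{\nu_1\le n}c^\nu_{\lambda\mu}\sigma_\nu$.

**(S3)** General translates of finitely many irreducible closed subvarieties have an intersection that is empty or of the expected pure dimension, and whose class is the product of their classes. General translates of smooth locally closed subvarieties meet transversally, that is, their conormal spaces form a direct sum at each common point.

In particular, a product of classes of subvarieties is nonzero exactly when general translates meet. Also, the class of a nonempty subvariety is a nonzero combination of the $\sigma_\lambda$ with nonnegative coefficients.

The subspaces

$$L_Y:=\operatorname{span}\Big\{e_i+\sum_jy_{ij}f_j:\ 1\le i\le n\Big\},\qquad Y\in\mathcal M^n,$$

form an open chart of $LG_n$. All translations and all congruences of $Y$ are induced by symplectic maps. The stabilizer of $L_0$ acts near $L_0$ by maps $Y\mapsto a^{-T}Y(a+bY)^{-1}$. It therefore acts by congruences on the tangent space at $L_0$, and also on the cotangent space, which we identify with $\mathcal M^n$ by the trace form.

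For a subspace $V\subseteq\mathcal M^n$, put

$$Z_V:=\{L_Y:\ \operatorname{trace}(XY)=0\text{ for all }X\in V\},$$

and let $[V]$ be the class of its closure. The variety $Z_V$ is smooth of codimension $\dim V$, and its conormal space at $L_0$ is $V$. Congruent subspaces have the same class.

Such closures are analogous to Liu's diagram varieties in ordinary Grassmannians [16]. The next lemma adapts to them the tangent space criterion for Schubert varieties of Belkale [1] and Purbhoo and Sottile [18, Proposition 10].

**Lemma 6.2.** *For subspaces $V_1,\dots,V_k\subseteq\mathcal M^n$, we have $[V_1]\cdots[V_k]\ne0$ if and only if the sum $\sum_tg_tV_tg_t^T$ is direct for some $g_1,\dots,g_k\in GL_n(\mathbb C)$.*

*Proof.* Suppose the sum is direct. We may assume all $g_t=I$. Then the $Z_{V_t}$ meet transversally at $L_0$. By the implicit function theorem, their translates still meet for all tuples in a Euclidean neighborhood of the identity of $Sp_{2n}(\mathbb C)^k$. This neighborhood is Zariski dense, so the product is nonzero by (S3).

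Conversely, suppose the product is nonzero. General translates of the closures then meet in the expected dimension. By (S3), the part of this intersection lying in the translate of a boundary $\overline{Z_{V_t}}\setminus Z_{V_t}$ has smaller dimension. So some translates $h_tZ_{V_t}$ meet transversally at a point, which we may move to $L_0$.

The translations of the chart that preserve $Z_{V_t}$ act transitively on it. Composing $h_t$ with one of them, we may assume that $h_t$ fixes $L_0$. The conormal spaces at $L_0$ then have the form $g_tV_tg_t^T$, and their sum is direct. ∎

The *shifted diagram* of $\lambda$ is

$$D(\lambda):=\{(i,j):\ 1\le i\le\ell,\ i\le j\le i+\lambda_i-1\}.$$

All its indices are at most $\lambda_1$. For a subspace $V\subseteq\mathcal M^m$, let $\Lambda(V)$ be the set of strict $\lambda$ for which there are $x_1,\dots,x_{\lambda_1}\in\mathbb C^m$ such that

$$V\to\mathbb C^{D(\lambda)},\qquad X\mapsto(x_i^TXx_j)_{(i,j)\in D(\lambda)},\tag{6.1}$$

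is bijective. We call such a tuple a *witness*. The witnesses for $\lambda$ form a Zariski open set.

The vectors of a witness are linearly independent, since the functionals $x_1^TXx_j$ are. Thus each $\lambda\in\Lambda(V)$ has $\lambda_1\le m$ and $|\lambda|=\dim V$. Also $\Lambda(AVA^T)=\Lambda(V)$ for injective $A$, because $A^T$ is onto.

For $\lambda_1\le n$, put $U_\lambda:=\{X\in\mathcal M^n:x_{ij}=0\text{ on }D(\lambda)\}$. Let $V\subseteq\mathcal M^n$ have dimension $|\lambda|$. Taking a witness as the first rows of an invertible matrix shows that

$$\lambda\in\Lambda(V)\iff gVg^T\cap U_\lambda=\{0\}\ \text{ for some }g\in GL_n(\mathbb C).\tag{6.2}$$

**Lemma 6.3.** *We have $[U_\lambda]=\sigma_{\lambda^\vee}$. For $V\subseteq\mathcal M^n$, the set $\Lambda(V)$ consists of the $\lambda$ for which $\sigma_\lambda$ has a positive coefficient in $[V]$. In particular, $\Lambda(V)\ne\emptyset$.*

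*Proof.* Put $\mu=\lambda^\vee$. The reflection $(i,j)\mapsto(n+1-j,n+1-i)$ carries the complement of $D(\lambda)$ in $\{(i,j):1\le i\le j\le n\}$ onto $D(\mu)$. So $U_\lambda$ is congruent to the space $U$ of matrices whose upper triangular part is supported on $D(\mu)$.

Let $L_Y\in Z_U$, so that $Y$ vanishes on $D(\mu)$. For each part $\mu_i$, the symmetry of $Y$ gives $y_{ij}=0$ for all $j<i+\mu_i$. The subspaces

$$G_i:=\operatorname{span}\big(\{e_1,\dots,e_i\}\cup\{f_j:j\ge i+\mu_i\}\big)$$

are isotropic and nested, and $\dim G_i=n+1-\mu_i$. The first $i$ spanning vectors of $L_Y$ lie in $G_i$. Thus $Z_U$ lies in the Schubert variety of $\mu$. It has the same codimension, so it is dense there. This proves the first assertion.

Now let $|\lambda|=\dim V$ and $\lambda_1\le n$. By (6.2) and Lemma 6.2, $\lambda\in\Lambda(V)$ if and only if $[V]\sigma_{\lambda^\vee}\ne0$. The rest follows from (S1) and the remark after (S3). ∎

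### 6.2. The recursion

**Lemma 6.4.** *Let $V\subseteq\mathcal M^m$ and $V'\subseteq\mathcal M^{m'}$ be subspaces.*

- *(i) The map $X\mapsto AXA^T$ is injective on $V$ for some $A\in\mathbb C^{n\times m}$ if and only if some $\lambda\in\Lambda(V)$ has $\lambda_1\le n$.*
- *(ii) The block diagonal sum satisfies $\Lambda(V\oplus V')=\Lambda(V)*\Lambda(V')$.*
- *(iii) If*
$$\widehat V:=\left\{\begin{bmatrix}\alpha&b^T\\ b&X\end{bmatrix}:\ \alpha\in\mathbb C,\ b\in\mathbb C^m,\ X\in V\right\},$$
*then $\Lambda(\widehat V)=\{(m+1,\mu_1,\mu_2,\dots):\mu\in\Lambda(V)\}$.*

*Proof.* (i) Given such a $\lambda$, use a witness as the first rows of $A$. Conversely, given $A$, Lemma 6.3 provides some $\lambda\in\Lambda(AVA^T)$, and $\lambda_1\le n$. If $(x_i)$ is a witness for $AVA^T$, then $(A^Tx_i)$ is one for $V$.

(ii) Fix a strict $\nu$ with $|\nu|=\dim V+\dim V'$, and take $n\ge\max(m+m',\nu_1)$. By (6.2), $\nu\in\Lambda(V\oplus V')$ if and only if the sum

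$$AVA^T+A'V'A'^T+U_\nu\tag{6.3}$$

is direct for some injective $n\times(m+m')$ matrix $[A\ A']$.

Among pairs in which $A$ and $A'$ are separately injective, directness of (6.3) is an open condition, and the pairs with $[A\ A']$ injective are dense. So it is equivalent to ask only that $A$ and $A'$ be separately injective.

Regard $V$ and $V'$ as subspaces of $\mathcal M^n$ by adding zero rows and columns. By Lemmas 6.2 and 6.3, the condition becomes $[V][V']\sigma_{\nu^\vee}\ne0$. Expand this product using Lemma 6.3, (S1) and (S2). All coefficients are nonnegative, so it is nonzero exactly when $\nu\in\Lambda(V)*\Lambda(V')$.

(iii) Let $(x_j)$ be a witness for $\lambda\in\Lambda(\widehat V)$. If $\lambda_1\le m$, choose $y\neq0$ in $\mathbb C^{m+1}$ with $y^Tx_j=0$ for all $j$. Then $e_1y^T+ye_1^T$ is a nonzero element of $\widehat V$ in the kernel of (6.1), a contradiction. Hence $\lambda=(m+1,\mu)$ for a strict $\mu$ with $\mu_1\le m$.

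For $\lambda$ of this form, a witness must be a basis $x_1,\dots,x_{m+1}$. By openness and scaling, it suffices to consider bases with $x_1=(1,\xi^T)^T$. The functionals in the first row of $D(\lambda)$ are coordinates of the map $\widehat X\mapsto\widehat Xx_1$. This map sends $\widehat V$ onto $\mathbb C^{m+1}$, and its kernel is

$$\{R^TXR:X\in V\},\qquad R:=[\,-\xi\ \ I_m\,].$$

On this kernel, the remaining functionals are $(Rx_{i+1})^TX(Rx_{j+1})$ for $(i,j)\in D(\mu)$. So the basis is a witness for $\lambda$ exactly when $Rx_2,\dots,Rx_{\mu_1+1}$ is a witness for $\mu\in\Lambda(V)$. Since $Rx_2,\dots,Rx_{m+1}$ can be any basis of $\mathbb C^m$, the assertion follows. ∎

*Proof of Theorem 6.1.* Let $V_F$ be the complexification of $\mathcal S_F$. A disjoint union of forests gives a block diagonal sum of these spaces, and adding a root above a forest $F'$ gives $\widehat{V_{F'}}$. By Lemma 6.4(ii), (iii) and induction, $\Lambda(F)=\Lambda(V_F)$.

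By Proposition 3.2, a cone $\mathcal C$ as in (i) exists exactly when there is a real $F$-admissible matrix with $n$ rows. Injectivity of $X\mapsto AXA^T$ on $V_F$ means that one of finitely many real polynomials in the entries of $A$ is nonzero. It therefore holds for some real $A$ if and only if it holds for some complex $A$. Now (i) follows from Lemma 6.4(i).

Every $\lambda\in\Lambda(F)$ has $|\lambda|=\dim\mathcal S_F$. The only strict partition of $n(n+1)/2$ with $\lambda_1\le n$ is $(n,\dots,1)$. This gives (ii). The last assertion follows from Theorem 5.1. ∎

**Example 6.5.** Let $n=3$. Only trees with at most three elements can occur. They are the chains with one, two and three elements, and the tree $T$ consisting of a root and two leaves. Their sets $\Lambda$ are, respectively,

$$\{(1)\},\qquad\{(2,1)\},\qquad\{(3,2,1)\},\qquad\{(3,2)\}.$$

Five forests built from them have $\dim\mathcal S_F=6$. The union of two chains with two elements is excluded, because $(2,1)^\vee=(3)\ne(2,1)$. The other four occur, because multiplication by $Q_{(1)}$ adds a box to a shifted diagram in every possible way. Up to isomorphism, the homogeneous completely positive cones in $\mathcal S^3$ are therefore

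$$\mathbb R^6_+,\qquad\mathcal S^2_+\times\mathbb R^3_+,\qquad\mathcal K_T\times\mathbb R_+,\qquad\mathcal S^3_+.$$

The third comes from $\mathcal C=\{x:x_1x_2=0\}\cup\mathbb R_+(e_1+e_2)$.

Similarly, $\mathcal K_T\times\mathcal K_T$ has dimension $10$ but does not occur in $\mathcal S^4$, because there $(3,2)^\vee=(4,1)$.

## 7. The copositive cone of $\mathcal C$

The classification passes to copositive cones by duality.

**Theorem 7.1.** *Let $\mathcal C\neq\{0\}$ be a closed cone in $\mathbb R^n$.*

- *(i) $\mathcal E_{\mathcal C}$ is homogeneous if and only if $\mathcal C\cup-\mathcal C=A\mathcal C_F$ for a forest $F$ with $(n,n-1,\dots,1)\in\Lambda(F)$ and an $F$-admissible $A$. Every such forest occurs.*
- *(ii) If $\operatorname{int}(\mathcal C)\ne\emptyset$ or $\mathcal C\setminus\{0\}$ is connected, then $\mathcal E_{\mathcal C}$ is homogeneous if and only if $\mathcal E_{\mathcal C}=\mathcal S^n_+$.*

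*Proof.* A closed convex cone is proper if and only if its dual is proper, and the dual of a homogeneous cone is homogeneous [22, Chapter I, Proposition 9]. So $\mathcal E_{\mathcal C}$ is homogeneous exactly when $\mathcal K_{\mathcal C}$ is. Part (i) follows from Theorems 5.1 and 6.1, and part (ii) from Corollary 5.2. ∎
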